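# On the conditions for Perfect Learning by local minimization of the training error in Ising perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with $N$ Ising weights learns from $p$ stochastic examples whose label bias behaves as $|u|^\delta$ at the decision boundary. Uezu found that the student with the fewest training errors reaches Perfect Learning when $\delta<1/2$. We ask what remains true of a student that is optimal only against flips of at most $\ell$ weights. For every $1\le \ell=o(N)$ we determine rigorously the quenched entropy of such students. It is an explicit function of the overlap and of $\lambda=p\ell^{3/2}/N^{5/2}$. For $\ell=N^\kappa$, the teacher becomes the only such student at a finite $\lambda$ if and only if $\delta<2-3\kappa/2$, and the threshold is explicit. We also obtain the learning curves and a sharp transition in the running time of the Gibbs algorithm. Finally, at finite $p/N$ and with Gaussian inputs, a fraction $N^{-1-\sqrt2+o(1)}$ of all students are single-flip minima.

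## 1. Introduction

A student with Ising weights can coincide exactly with its teacher at a finite value of $\alpha=p/N$. This is Perfect Learning (PL) [2, 3]. For stochastic examples, Uezu [1] classified the learning curves by the exponent $\delta$ of the teacher's rule. His replica calculation, which agrees with Seung's annealed bounds [4], gives a first-order transition to PL for $\delta<1/2$. It gives exponential decay for $\delta=1/2$, and the law $(\ln\alpha/\alpha)^{(1+\delta)/(2\delta-1)}$ for $\delta>1/2$.

These results concern students selected from all $2^N$ configurations, and they were tested in [1] by enumeration. A learner that flips a few weights at a time can guarantee only that no nearby student makes fewer errors. It has long been observed that such local minima are numerous and obstruct the dynamics [5, 6]. How many examples remove them, and is $\delta<1/2$ still the condition for PL?

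This paper answers both questions. The value $1/2$ turns out to be the end point of a line of critical exponents, which starts at $\delta=2$ for single flips. No replica ansatz is used.

The model is defined in §2. In §3 we compute the entropy of the local minima, and in §4 we derive the conditions for PL. Learning curves and finite $\alpha$ are treated in §5, and the Gibbs algorithm in §6. In §7 we summarize and compare with earlier work. The appendices contain the inequalities we quote and the remaining calculations.

## 2. Formulation

The teacher is $w^o\in\{\pm1\}^N$. The examples $\xi_\mu=(x^\mu,r_\mu)$, $1\le\mu\le p$, are independent. Inputs are either uniform on the sphere of radius $\sqrt N$, as in [1], or standard Gaussian. The label $r=\pm1$ satisfies
$$\Pr(r=1\mid x)=\tfrac12\big[1+P(x\cdot w^o/\sqrt N)\big].$$
Here $P$ is odd and non-decreasing, $|P|\le1$, and $P(u)\sim au^\delta$ as $u\downarrow0$, with $a>0$ and $\delta\ge0$.

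The energy $E(w)$ of a student $w\in\{\pm1\}^N$ is the number of examples with $r_\mu\,x^\mu\cdot w<0$. Its overlap is $R=w\cdot w^o/N$, and $d$ denotes Hamming distance.

**Definition.** A student $w$ is *$\ell$-stable* if $E(w')\ge E(w)$ whenever $d(w,w')\le\ell$. We say that *PL holds* if, with high probability, the teacher is the only $\ell$-stable student.

"With high probability" (w.h.p.) means with probability tending to 1 as $N\to\infty$. Brackets $\langle\cdot\rangle$ denote the average over examples, and $c,C$ are positive constants independent of $N$. Except in §5.2 and Appendix C, we assume
$$1\le\ell=o(N),\qquad p\,\ell^{3/2}/N^{5/2}\to\lambda\in(0,\infty).\tag{1}$$

Let $h(R)$ be the entropy, in nats, of a coin with probabilities $(1\pm R)/2$. For $|R|<1$ define
$$G(t)=\int_0^\infty z e^{-z^2/2}P(zt)\,dz,\qquad I(R)=\frac{2+\sqrt2}{\pi}\,\frac{G(\sqrt{1-R^2})^2}{1-R^2},$$
$$\Sigma_\lambda(R)=h(R)-\lambda I(R),\qquad \lambda_c=\sup_{|R|<1}\frac{h(R)}{I(R)}.\tag{2}$$
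The function $I$ is even, continuous and positive.

One example contributes to $E(w')-E(w)$ the amount
$$D_{ww'}=\tfrac r2\,[\operatorname{sgn}(x\cdot w)-\operatorname{sgn}(x\cdot w')]\in\{0,\pm1\}.$$
When $w$ is fixed, $w^S$ denotes $w$ with the weights in $S$ flipped, and $D_S=D_{ww^S}$. Let $e_k$ be the generalization error at distance $k$ from the teacher. Put $\vartheta_j=\frac2\pi\arcsin\sqrt{j/N}$ and $t(y)=2\sqrt{y(1-y)}$.

**Lemma 1.** *There are functions $G_N\to G$, uniformly on $(0,1]$, with $ct^\delta\le G_N(t)\le Ct^\delta$, such that*
$$e_k-e_{k-j}=\frac2\pi\int_{(k-j)/N}^{k/N}\frac{G_N(t(y))}{t(y)}\,dy.\tag{3}$$
*For any four students, with $d_{ij}=d(w_i,w_j)$,*
$$\langle D_{w_1w_2}D_{w_3w_4}\rangle=\tfrac12\big(\vartheta_{d_{14}}+\vartheta_{d_{23}}-\vartheta_{d_{13}}-\vartheta_{d_{24}}\big).\tag{4}$$
*In particular $\langle D_S^2\rangle=\vartheta_{|S|}$.*

See Appendix B for the proof.

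## 3. Entropy of stable students

**Theorem 1.** *Let $J\subset(-1,1)$ be a compact interval with non-empty interior. Let $\mathcal N(J)$ count the $\ell$-stable students with overlap in $J$, and put $\Sigma^*=\max_J\Sigma_\lambda$.*

1. *If $\Sigma^*<0$, then $\mathcal N(J)=0$ w.h.p.*
2. *If $\Sigma^*>0$, then $N^{-1}\ln\mathcal N(J)\to\Sigma^*$ in probability.*

Stability imposes about $\binom N\ell$ inequalities. We shall show that a single average of them accounts for the whole exponential cost.

### 3.1. The averaged energy difference

Let $1\le L=o(N)$, and let $W$ be the set of wrong weights of $w$. Define $f_w$ as the average of $D_S$ over all $S\subset W$ with $|S|=L$. Put
$$m=-\langle f_w\rangle,\qquad \bar f_w=f_w+m,\qquad v=\langle\bar f_w^2\rangle,\qquad A_w=\sum_\mu\bar f_w(\xi_\mu),\qquad Q=\frac{pm^2}{2v}.$$
Thus $A_w-pm$ is the mean energy change when $L$ wrong weights are corrected. By symmetry, $m$, $v$ and the law of $A_w$ depend on $w$ only through $R$.

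**Lemma 2.** *The following hold uniformly for overlaps in a compact subset of $(-1,1)$.*

*(a) We have $m\asymp L/N$, $\;v\sim\frac{2-\sqrt2}{\pi}\sqrt{L/N}$, and $Q\sim p(L/N)^{3/2}I(R)$.*

*(b) Let $S$ be any set with $1\le|S|\le L$, and put $\nu=\sqrt{|S|/L}$. Then $\langle D_S\rangle\ge-(\nu^2+o(1))m$, and*
$$g_S:=\frac{\operatorname{Cov}(D_S,f_w)}{v}=\frac{1+\nu-\sqrt{1+\nu^2}}{2-\sqrt2}+o(1)\ \ge\ \nu-o(1).$$

*(c) If $|w\cdot w'|\le(1-\zeta)N$ for a fixed $\zeta>0$, then $\operatorname{Cov}(f_w,f_{w'})=O(L/N)=o(v)$.*

The proof is in Appendix B. When $\ell\le L\le2\ell$, assumption (1) gives
$$N\ll pm\ll pv,\qquad Q\asymp N.\tag{5}$$
The inequalities of Bernstein and Kolmogorov (Appendix A) then yield, for each fixed $b>0$,
$$\Pr(A_w\ge b\,pm)=e^{-b^2Q+o(N)}.\tag{6}$$

### 3.2. Upper bound

Take $L=\ell$. A stable student has $A_w\ge pm$. By (6) and Lemma 2(a), this has probability $e^{-N\lambda I(R)+o(N)}$. There are at most $e^{Nh(R)}$ students at each of the at most $N+1$ overlaps. Hence $\langle\mathcal N(J)\rangle\le e^{N\Sigma^*+o(N)}$. Markov's inequality gives part 1 and the upper bound in part 2.

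### 3.3. Lower bound

We first construct students that are surrounded by a high barrier.

**Proposition 1.** *Let $\Sigma_\lambda(R)>0$ and $\gamma>0$. For each sufficiently small $\eta>0$ there is $c>0$ with the following property. W.h.p., at least $e^{N(\Sigma_\lambda(R)-\gamma)}$ students $w$ at distance $\lfloor N(1-R)/2\rfloor$ from the teacher satisfy*
$$E(w')\ge E(w)+c\,p\ell/N\quad\text{whenever}\quad\eta\ell<d(w,w')\le(1+\eta)\ell.\tag{7}$$

*Proof.* Let $\Omega$ be the set of students at that distance, and write $h=h(R)$. Put
$$L=\lfloor(1+\eta)\ell\rfloor,\qquad b=1+2\eta,\qquad \chi=\eta\sqrt{\eta/2},\qquad b_1^2=b^2+\chi^2/8.$$
Take $\eta<1$ so small that
$$h-b_1^2(1+\eta)^{3/2}\lambda I(R)>\max\{0,\Sigma_\lambda(R)-\gamma\}.\tag{8}$$
Call $w\in\Omega$ *marked* if $A_w\ge b\,pm$.

*Step 1: w.h.p. at least $e^{Nh-b_1^2Q-o(N)}$ students are marked.*

Let $Z$ count the $w\in\Omega$ with $A_w\ge b_1pm$. By (6) and (8),
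$$\langle Z\rangle=e^{Nh-b_1^2Q+o(N)}\ge e^{cN}.$$
Choose $\zeta>0$ with $h(1-\zeta)<c$. The pairs with $|w\cdot w'|>(1-\zeta)N$ contribute at most $2e^{Nh(1-\zeta)}\langle Z\rangle\le\langle Z\rangle^2$ to $\langle Z^2\rangle$.

For any other pair, $\bar f_w+\bar f_{w'}$ has variance $(2+o(1))v$ by Lemma 2(c). Bernstein's inequality gives
$$\Pr(A_w+A_{w'}\ge2b_1pm)\le e^{-2b_1^2Q+o(N)}.$$
Therefore $\langle Z^2\rangle\le e^{o(N)}\langle Z\rangle^2$. With $M=\lceil\langle Z\rangle/2\rceil$, the Paley–Zygmund inequality gives $\Pr(Z\ge M)\ge e^{-o(N)}$.

To raise this probability, let $Y$ be the average of the $M$ largest values of $A_w$ on $\Omega$. Then $Y\ge b_1pm$ with probability at least $e^{-o(N)}$. Also, $Y$ is the maximum over $M$-subsets $\mathcal K\subset\Omega$ of
$$\sum_\mu\frac1M\sum_{w\in\mathcal K}\bar f_w(\xi_\mu).$$
Each summand in $\mu$ is centred, is bounded by 2, and has variance at most $v$.

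By Bernstein's inequality, (5) and a union bound, $\Pr(\max_\Omega A_w\ge u\,pm)\le2^Ne^{-cuN}$ for all $u\ge1$. Hence $\max_\Omega A_w\le Cpm$ w.h.p., and $0\le\langle Y\rangle\le Cpm$.

Put $\psi=(b_1-b)/4$. Talagrand's inequality and (5) give
$$\Pr(|Y-\langle Y\rangle|\ge\psi\,pm)\le2e^{-cN}.$$
This is smaller than $\Pr(Y\ge b_1pm)$, so $\langle Y\rangle\ge(b_1-\psi)pm$. Consequently $Y\ge(b+2\psi)pm$ w.h.p. Since no $A_w$ exceeds $Cpm$, at least a fraction $2\psi/C$ of the $M$ largest values exceed $b\,pm$.

*Step 2: w.h.p. almost all marked students satisfy (7).*

Fix $w\in\Omega$ and a set $S$ with $\eta\ell<|S|\le L$. Then $\sqrt{\eta/2}\le\nu\le1$. Decompose
$$E(w^S)-E(w)=p\langle D_S\rangle+g_SA_w+B_S.\tag{9}$$
Here $B_S$ is the sum over examples of $D_S-\langle D_S\rangle-g_S\bar f_w$. This summand is bounded, centred and uncorrelated with $\bar f_w$. Its variance is at most $\vartheta_L\le4v$ for large $N$.

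Suppose that $w$ is marked and $B_S>-\chi pm$. By Lemma 2(b),
$$E(w^S)-E(w)\ge\big(-\nu^2+(1+2\eta)\nu-\chi-o(1)\big)pm\ge(\chi-o(1))\,pm.$$
This is the bound required in (7).

Suppose instead that $w$ is marked and $B_S\le-\chi pm$. With $\tau=\chi/(4b)$, we then have $A_w-\tau B_S\ge(b+\tau\chi)pm$. The left side has variance at most $(1+4\tau^2)pv$, and
$$\frac{(b+\tau\chi)^2}{1+4\tau^2}=b^2+\frac{\chi^2}4.$$
By Bernstein's inequality, this case has probability at most $e^{-(b^2+\chi^2/4)Q+o(N)}$.

There are $e^{o(N)}$ sets $S$, because $L=o(N)$. The expected number of marked students that violate (7) is therefore at most
$$e^{Nh-b_1^2Q-\chi^2Q/8+o(N)}.$$
This is exponentially smaller than the number found in Step 1. Markov's inequality and (8) complete the proof. ∎

We can now finish the proof of Theorem 1. Let $w$ satisfy (7), and let $\hat w$ minimize $E$ over the ball $d(w,\cdot)\le\eta\ell$. Any student within distance $\ell$ of $\hat w$ lies in that ball or in the region covered by (7). In both cases its energy is at least $E(\hat w)$, so $\hat w$ is $\ell$-stable.

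The map $w\mapsto\hat w$ changes the overlap by $o(1)$ and is at most $e^{o(N)}$-to-one. Choosing $R$ in the interior of $J$, with $\Sigma_\lambda(R)$ close to $\Sigma^*$, gives the lower bound. ∎

## 4. Perfect Learning

Put $y=(1-R)/2$ and $s=\frac a{\sqrt{2\pi}}\int_0^\infty z^{1+\delta}e^{-z^2/2}dz$. Dominated convergence gives $G(t)\sim\sqrt{2\pi}\,s\,t^\delta$ as $t\to0$. Thus, as $y\to0$,
$$h\sim y\ln\frac1y,\qquad I\sim Ky^{\delta-1},\qquad K=2(2+\sqrt2)\,4^{\delta-1}s^2.\tag{10}$$
It follows that $\lambda_c<\infty$ if and only if $\delta<2$. In that case the supremum in (2) is attained.

**Theorem 2.**

1. *If $\lambda<\lambda_c$, then w.h.p. there are exponentially many $\ell$-stable students.*
2. *If $\lambda>\lambda_c$ and $p\gg N^{\delta+1/2}\ln N$, then PL holds.*
3. *If $p=O(N^{\delta+1/2})$, then w.h.p. the teacher is not even 1-stable.*

*Proof.* Part 1 follows from Theorem 1.

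For part 2 we prove a stronger statement. There is $\chi>0$ such that, w.h.p., every student $w$ at distance $k\ge1$ from the teacher has a neighbour $w'$ with
$$d(w,w')=j:=\min(k,\ell),\qquad E(w')\le E(w)-\chi\,p\,(e_k-e_{k-j}).\tag{11}$$
This suffices, since a global minimum of $E$ exists and is stable. Let $y_0\le1/8$ be a small constant, to be fixed below.

*(I) Students near $\pm w^o$.* Put $n=k$ if $k\le y_0N$, and $n=N-k+\ell$ if $k\ge(1-y_0)N$. In both cases $n\le2y_0N$ and $j=\min(n,\ell)$. At most $2(eN/n)^n$ students have a given value of $n$.

The interval of integration in (3) is $[(n-j)/N,\,n/N]$, after the reflection $y\to1-y$ in the second case. Keeping its upper half gives
$$\Delta:=e_k-e_{k-j}\ge c\,(j/N)(n/N)^{(\delta-1)/2},$$
with $c$ independent of $y_0$.

Obtain $w'$ by correcting a fixed set of $j$ wrong weights. The mean of $D_{ww'}$ is $-\Delta$, and $\Delta\le\langle D_{ww'}^2\rangle=\vartheta_j\le\sqrt{j/N}$. By Bernstein's inequality,
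$$\Pr\big(E(w')-E(w)\ge-p\Delta/2\big)\le e^{-cp\Delta^2/\vartheta_j}\le e^{-nX_n},$$
where
$$X_n=\begin{cases}c\lambda\,(N/n)^{2-\delta},&n\ge\ell,\\ c\alpha\,(N/n)^{1/2-\delta},&n<\ell.\end{cases}$$

We claim that $X_n\ge2\ln(eN/n)$ for large $N$.

- For $n\ge\ell$, this holds once $y_0$ is small, because $\delta<2$.
- For $n<\ell$ and $\delta<1/2$, it holds because $\alpha\to\infty$.
- For $n<\ell$ and $\delta\ge1/2$, it holds because $X_n\ge cp/N^{\delta+1/2}\gg\ln N$.

The total probability of failure is thus at most $2\sum_{1\le n\le N/4}(n/eN)^n=O(1/N)$.

*(II) Students with $|R|\le1-2y_0$.* Choose $\chi\le1/2$ with $(1-\chi)^2\lambda>\lambda_c$, and take $L=\ell$. Then $h-(1-\chi)^2\lambda I$ is negative on this compact interval. By (6) and a union bound, w.h.p. all these students have $A_w<(1-\chi)pm$. The mean energy change over their corrections is then below $-\chi pm$, so one correction satisfies (11).

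For part 3, fix an integer $n$ and consider the energy changes at $w^o$ under flips of the weights $1,\dots,n$. Divide them by $\sqrt{p\vartheta_1}$, which tends to infinity. By (3), their means are $O(\sqrt{p/N^{\delta+1/2}})$, hence at most some $C$ independent of $n$.

By (4) and the central limit theorem, the centred variables converge jointly to standard Gaussians with common correlation
$$\rho=\lim\frac{2\vartheta_1-\vartheta_2}{2\vartheta_1}=1-\frac1{\sqrt2}.$$
Since $\rho<1$, the probability that all $n$ Gaussians are at least $-C$ tends to 0 as $n\to\infty$. ∎

For $\ell=\lfloor N^\kappa\rfloor$ we have $p\asymp N^{(5-3\kappa)/2}$. Exactly one of the conditions on $p$ in parts 2 and 3 then holds, and we obtain the following criterion.

**Corollary 1.** *Let $\ell=\lfloor N^\kappa\rfloor$ with $0\le\kappa<1$. PL holds at some finite $\lambda$ if and only if*
$$\boxed{\ \delta<2-\tfrac32\kappa.\ }$$
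*In that case it holds for $\lambda>\lambda_c$ and fails for $\lambda<\lambda_c$.*

Formally setting $\kappa=1$ gives $p\asymp N$ and Uezu's condition $\delta<1/2$.

For the two noise models simulated in [1], the supremum in (2) is attained at $R=0$.

- **Output noise.** Here $P=a\operatorname{sgn}$, so $G=a$ and $\lambda_c=\dfrac{\pi\ln2}{(2+\sqrt2)a^2}\approx\dfrac{0.638}{a^2}$. This includes the deterministic teacher, $a=1$.
- **Input noise.** Here $P=2\Phi-1$, with $\Phi$ the Gaussian distribution function. Then $G(t)=t/\sqrt{1+t^2}$ and $\lambda_c=\dfrac{2\pi\ln2}{2+\sqrt2}\approx1.276$.

## 5. Asymptotic behaviours

### 5.1. Learning curves

Since $\Sigma_\lambda$ is even, the stable students of positive overlap have mirror images of equal entropy. We therefore consider the worst stable student with $R\ge0$, and call its overlap $R_N$. Define
$$R_*(\lambda)=\inf\{R\in[0,1):\Sigma_\lambda(R)>0\}.$$
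Both quantities are set to 1 if the corresponding set is empty. Let $\Delta\epsilon_g(\lambda)$ be the limiting excess generalization error at overlap $R_*(\lambda)$.

**Theorem 3.** *At every continuity point of the non-decreasing function $R_*$, we have $R_N\to R_*(\lambda)$ in probability. The learning curves fall into three classes.*

1. *If $\delta<2$, then $\Delta\epsilon_g$ jumps from a positive value to zero at $\lambda_c$.*
2. *If $\delta=2$, then $\ln\Delta\epsilon_g\sim-\frac32K\lambda$ as $\lambda\to\infty$.*
3. *If $\delta>2$, then as $\lambda\to\infty$,*
$$\Delta\epsilon_g\sim\frac{2^{2+\delta}s}{(1+\delta)\sqrt{2\pi}}\left(\frac{\ln\lambda}{(\delta-2)K\lambda}\right)^{\frac{1+\delta}{2\delta-4}}.$$

*Proof.* If $R_*<1$, there are points arbitrarily close to $R_*$ at which $\Sigma_\lambda>0$. Theorem 1 then gives the upper bound on $R_N$.

Now let $0<R_1<R_*(\lambda)$. By continuity there is $\lambda'<\lambda$ with $R_1<R_*(\lambda')$. Hence $\Sigma_\lambda<\Sigma_{\lambda'}\le0$ on $[0,R_1]$, and Theorem 1 gives the lower bound.

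For $\delta<2$, let $R_c\in[0,1)$ maximize $h/I$. Then $R_*\le R_c$ for $\lambda<\lambda_c$, while $R_*=1$ for $\lambda\ge\lambda_c$.

For $\delta\ge2$ we have $R_*<1$, and $R_*\to1$ as $\lambda\to\infty$. For large $\lambda$, continuity gives $\Sigma_\lambda(R_*)=0$. With $y=(1-R_*)/2$, relations (10) and (3) give
$$\ln\frac1y\sim K\lambda y^{\delta-2},\qquad \Delta\epsilon_g\sim\frac{2s}{(1+\delta)\sqrt{2\pi}}\,(4y)^{(1+\delta)/2}.$$
Solving the first relation for $y$ proves cases 2 and 3. ∎

### 5.2. The region of finite $\alpha$

Let $\ell^*$ be the largest $\ell$ for which some student other than the teacher is $\ell$-stable.

**Corollary 2.** *Let $\delta<2$, $N\ll p\ll N^{5/2}$ and $p\gg N^{\delta+1/2}\ln N$. Then*
$$\frac{\ell^*}{N(\lambda_c/\alpha)^{2/3}}\to1\quad\text{in probability.}$$

*Proof.* Apply parts 1 and 2 of Theorem 2 with $\ell=\lfloor(1\mp\eta)N(\lambda_c/\alpha)^{2/3}\rfloor$, and let $\eta\to0$. ∎

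For $\delta<1/2$, the ratio $\alpha$ may diverge arbitrarily slowly. By a diagonal argument, the conclusion therefore also holds when $N\to\infty$ first and $\alpha\to\infty$ afterwards. Deep inside the PL phase of [1], some wrong students are still optimal in balls of extensive radius.

For single flips at fixed $\alpha$, the count can be made much more precise.

**Theorem 4.** *Let the inputs be Gaussian and $p/N\to\alpha\in(0,\infty)$. The number $\mathcal N$ of 1-stable students satisfies*
$$\frac{\ln(2^{-N}\mathcal N)}{\ln N}\to-(1+\sqrt2)\quad\text{in probability.}$$

The exponent depends on neither $\alpha$ nor $P$. The proof is in Appendix C.

## 6. Running time of the Gibbs algorithm

We run the Gibbs algorithm by Metropolis dynamics at a fixed inverse temperature $0<\beta<\infty$. Each step picks a weight uniformly and flips it with probability $\min(1,e^{-\beta\Delta E})$. For given examples, let $t_{\rm PL}$ be the expected number of steps needed to reach $w^o$, maximized over the initial student.

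**Theorem 5.** *Let $p\sim\lambda N^{5/2}$. W.h.p.,*
$$t_{\rm PL}\ge e^{cN^{3/2}}\ \text{ if }\lambda<\lambda_c,\qquad t_{\rm PL}\le N^{5/2}\ \text{ if }\lambda>\lambda_c.$$

*Proof.* Let $\lambda<\lambda_c$. Proposition 1 with $\ell=1$ gives a student $w\ne w^o$ all of whose neighbours are higher by at least $cN^{3/2}$. Each step leaves $w$ with probability at most $e^{-c\beta N^{3/2}}$.

Let $\lambda>\lambda_c$, so that $\delta<2$. By (3),
$$e_k-e_{k-1}\ge cN^{-\omega}\quad\text{for all }k,\qquad\omega=\max\{1,(1+\delta)/2\}<3/2.\tag{12}$$
By (11), every $w\ne w^o$ has a neighbour that is lower by at least $\Gamma=cpN^{-\omega}\gg N$. The expected energy change in one step from $w$ is therefore at most
$$-\frac\Gamma N+\sup_{u>0}ue^{-\beta u}\le-\frac\Gamma{2N}.$$
Since $0\le E\le p$, optional stopping gives $t_{\rm PL}\le2Np/\Gamma=O(N^{1+\omega})$. ∎

The maximum over initial students matters. Start from a student chosen independently of the examples, and sweep once through the weights, accepting a flip when it lowers $E$. The path that corrects each wrong weight in turn does not depend on the examples. By (12) and Bernstein's inequality, the sweep leaves this path with probability at most $N\exp(-cpN^{1/2-2\omega})$. So $p\ge CN^{\max(3/2,\,\delta+1/2)}\ln N$ suffices from such a start. For $\delta<2$ this is far below $N^{5/2}$, and exponentially many traps are still present.

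## 7. Summary and Discussion

**Conditions for the PL.** The entropy of $\ell$-stable students is $h(R)-\lambda I(R)$, with the same function $I$ for all $\ell=o(N)$. For $\ell=N^\kappa$, PL occurs if and only if $\delta<2-3\kappa/2$, and its threshold is $\lambda_c=\max h/I$.

**Behaviour of learning curves.** The three classes found in [1] reappear for the worst local minimum of non-negative overlap. The variable $\alpha$ is replaced by $\lambda$, and the dividing exponent $1/2$ by $2$.

The scale (1) has a simple origin. Correcting $\ell$ weights gains an energy of order $p\ell/N$, against fluctuations of order $\sqrt p\,(\ell/N)^{1/4}$. By (4), a fraction $\rho=1-1/\sqrt2$ of the variance is shared by almost all of these corrections. One collective fluctuation can thus block all of them, at a cost of order $p(\ell/N)^{3/2}$. That cost must be compared with an entropy of order $N$.

**Earlier work.** The model and the classification by $\delta$ are due to Uezu [1], and related entropy-against-energy bounds to Seung [4]. The Bayes-optimal errors are known rigorously [7]. These works concern equilibrium or optimal students.

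Fontanari and Köberle [5] found numerically that the binary perceptron has exponentially many local minima, and Horner [6] studied the freezing of its dynamics. Work on isolated solutions [8, 9] concerns zero-error states at finite $\alpha$. We know of no earlier determination of the entropy of the local minima, or of the sample size at which they disappear.

Counting flip-stable states goes back to spin glasses [10]. For continuous weights and smooth energies there are Kac–Rice calculations [11], and suitable smooth losses have no false minima once $p\gtrsim N\ln N$ [12]. Those methods need derivatives, which the error count lacks. Combining a second moment with concentration, as in Step 1, is an idea of Frieze [13]. The exponent in Theorem 4 equals $(1-\rho)/\rho$, the known orthant exponent of equicorrelated Gaussians [14].

We have not treated the point $\lambda=\lambda_c$, the logarithmic window between parts 2 and 3 of Theorem 2, or the entropy at a fixed positive $\ell/N$. Nor have we shown that the sample size in §6 for a random start is necessary.

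## Appendix A. Inequalities used

Let $X$ be a sum of independent centred variables, each bounded in absolute value by $B$, and let $V=\operatorname{Var}X$.

**Bernstein.** For $u>0$, $\;\Pr(X\ge u)\le\exp[-u^2/(2V+2Bu/3)]$.

**Kolmogorov** [15, Lemma 8.1]. For each $\gamma>0$ there is $C_\gamma$ such that
$$\Pr(X>u)\ge e^{-(1+\gamma)u^2/2V}\quad\text{whenever}\quad C_\gamma\sqrt V\le u\le V/(C_\gamma B).$$

**Talagrand**, in the form of Klein and Rio [16]. Let $Y=\max_f\sum_\mu f(\xi_\mu)$, over a finite class of centred functions with $|f|\le2$ and variance at most $v$. Then, with a universal $c$,
$$\Pr(|Y-\langle Y\rangle|\ge u)\le2\exp[-cu^2/(pv+\langle Y\rangle+u)].$$

**Negative association** [17]. Let a Gaussian vector have non-positive covariances between distinct coordinates. If $F_i$ are increasing events depending on disjoint sets of coordinates, then $\Pr(\bigcap F_i)\le\prod\Pr(F_i)$.

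## Appendix B. Derivation of the moments

*Proof of Lemma 1.* Project $x$ onto a plane containing $w$ and $w^o$. The polar angle is uniform and independent of the radius $z$. The density of $z$ is $ze^{-z^2/2}$ for Gaussian inputs, and $(1-2/N)\,z\,(1-z^2/N)_+^{(N-4)/2}$ on the sphere.

Put $G_N(t)=\langle P(zt)\rangle$. The densities converge in $L^1$ and are bounded by $Cze^{-z^2/4}$. Also $P(u)\le Cu^\delta$ for all $u>0$, and $P(u)\ge cu^\delta$ for $0<u\le1$. These facts give the stated properties of $G_N$.

Let $\theta$ be the angle between $w$ and $w^o$. Their outputs differ on two opposite wedges of angle $\theta$. At angle $\phi$ from the teacher's boundary, the excess error is $P(z\sin\phi)$. Hence
$$e_k-e_0=\frac1\pi\int_0^\theta G_N(\sin\phi)\,d\phi.$$
The substitution $\cos\phi=1-2y$ gives (3).

By the same wedge argument, $\langle\operatorname{sgn}(x\cdot w)\operatorname{sgn}(x\cdot w')\rangle=1-2\vartheta_{d(w,w')}$. Expanding the product in (4) and using $r^2=1$ completes the proof. ∎

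*Proof of Lemma 2.* Let $k=|W|\asymp N$ and $t=\sqrt{1-R^2}$. By (3),
$$m=e_k-e_{k-L}\sim\frac{2L}{\pi N}\frac{G(t)}t,\qquad\langle D_S\rangle\ge e_{k-|S|}-e_k=-(\nu^2+o(1))m.$$
All means are $O(L/N)$, so their products are negligible in what follows.

Let $S'$ be a uniformly random $L$-subset of $W$. The mean of $|S\cap S'|$ is at most $L^2/k=o(L)$. Moreover,
$$0\le\sqrt{|S|+L}-\sqrt{|S\triangle S'|}\le2|S\cap S'|/\sqrt L.$$
We have $\vartheta_j\sim\frac2\pi\sqrt{j/N}$ uniformly for $1\le j\le2L$. Averaging (4) over $S'$ therefore gives
$$\langle D_Sf_w\rangle=\frac1\pi\sqrt{\frac LN}\,\Big(1+\nu-\sqrt{1+\nu^2}+o(1)\Big).$$
A further average over $L$-subsets $S\subset W$ gives $v$. The formula for $Q$ follows from $2/(2-\sqrt2)=2+\sqrt2$.

The function $1+\nu-\sqrt{1+\nu^2}$ is concave, vanishes at $\nu=0$, and equals $2-\sqrt2$ at $\nu=1$. This proves the inequality in (b).

For (c), the four distances in (4) lie within $2L$ of $d(w,w')$. Since $\vartheta_j$ is a Lipschitz function of $j/N$ away from 0 and 1, the right side of (4) is $O(L/N)$. ∎

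## Appendix C. Proof of Theorem 4

It suffices to count students with $|R|\le1/2$, since the others form an exponentially small fraction. All estimates below are uniform over these students.

Take $L=1$. Write $D_i=D_{\{i\}}$ and $\Delta_i=\sum_\mu D_i(\xi_\mu)$, and put
$$\sigma^2=p\vartheta_1\asymp\sqrt N,\qquad U=b\,\sigma\sqrt{\ln N},$$
with $b>0$ fixed. By (3) and Lemma 2, we have $p\langle D_i\rangle=O(1)$, $pv\sim\rho\sigma^2$ and $g_{\{i\}}\to1$. Note that $2(1-\rho)=\sqrt2$ and $\sqrt2/(2\rho)=1+\sqrt2$.

**Upper bound.** Let $b^2<\sqrt2$. Condition on $\mathcal F=(x^\mu\cdot w,\ x^\mu\cdot w^o,\ r_\mu)_{\mu\le p}$.

For each $\mu$, this fixes $\sum_{i\in W}w_ix_i^\mu$. The variables $r_\mu w_ix_i^\mu$, $i\in W$, are then exchangeable Gaussians with covariance $-1/|W|$ between distinct $i$. They are independent for different $\mu$. Each $\Delta_i$ is a non-decreasing function of $(r_\mu w_ix_i^\mu)_\mu$. Negative association gives, for any $i\in W$,
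$$\Pr(w\text{ is 1-stable}\mid\mathcal F)\le\big[1-\Pr(\Delta_i<0\mid\mathcal F)\big]^{N/4}.\tag{13}$$

Let $\phi_\mu$ be the conditional mean of $D_i(\xi_\mu)$. It is also the conditional mean of $f_w(\xi_\mu)$, so $\operatorname{Var}\phi_\mu\le v$. Since $D_i\in\{0,r\operatorname{sgn}(x\cdot w)\}$, the conditional second moment of $D_i(\xi_\mu)$ is $|\phi_\mu|$. The conditional variance of $\Delta_i$ is thus
$$V=\sum_\mu(|\phi_\mu|-\phi_\mu^2),\qquad(1-\rho-o(1))\sigma^2\le\langle V\rangle\le\sigma^2.$$

The terms of $V$ are independent and lie in $[0,1]$. So $|V-\langle V\rangle|\le N^{-1/8}\sigma^2$, except with probability $2e^{-cN^{1/4}}$. By Bernstein's inequality, also $\sum_\mu\phi_\mu\le U$, except with probability $N^{-b^2/2\rho+o(1)}$.

Outside these two exceptional events, Kolmogorov's inequality gives
$$\Pr(\Delta_i<0\mid\mathcal F)\ge N^{-b^2/\sqrt2-o(1)},$$
and (13) is at most $e^{-N^c}$. Hence $\Pr(w\text{ is 1-stable})\le N^{-b^2/2\rho+o(1)}$. Let $b^2\uparrow\sqrt2$ and apply Markov's inequality.

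**Lower bound.** Let $b^2>\sqrt2$, put $\tau_w=U/(pv)=o(1)$, and define
$$\Lambda_w=\prod_\mu\big(1+\tau_w\bar f_w(\xi_\mu)\big).$$
This is a probability density. Under the tilted law the examples are still independent, each with density $1+o(1)$ relative to the original law.

Under this law $A_w$ has mean $U$ and variance $O(\sigma^2)$. Therefore $A_w\sim U$ in probability, and similarly $\sum_\mu\bar f_w(\xi_\mu)^2\sim pv$. Expanding the logarithm gives
$$\ln\Lambda_w\sim\frac{U^2}{2pv}\sim\frac{b^2}{2\rho}\ln N.$$

The residuals $B_{\{i\}}$ in (9) remain centred under the tilted law, because their summands are orthogonal to $1$ and $\bar f_w$. Their variances are at most $(1-\rho+o(1))\sigma^2$. Choose $b'>0$ with $\sqrt2<b'^2<b^2$. Bernstein's inequality and a union bound give $\min_iB_{\{i\}}\ge-b'\sigma\sqrt{\ln N}$ with tilted probability tending to 1. By (9), $w$ is then 1-stable.

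Fix $\gamma>0$. Call $w$ *good* if it is 1-stable and $\Lambda_w\le N^{b^2/2\rho+\gamma}$. We have shown that
$$\langle\Lambda_w\mathbf 1\{w\text{ is not good}\}\rangle\to0.\tag{14}$$

Under the original law,
$$\langle\Lambda_w\Lambda_{w'}\rangle=\big[1+\tau_w\tau_{w'}\operatorname{Cov}(f_w,f_{w'})\big]^p,\qquad p\,\tau_w\tau_{w'}=O(\sqrt N\ln N).$$
By Lemma 2(c), this is $1+o(1)$ when $|w\cdot w'|\le N/2$. For the exponentially small fraction of remaining pairs it is at most $N^C$. So the average of $\Lambda_w$ over the students with $|R|\le1/2$ tends to 1 in $L^2$.

By (14), the good students contribute at least $1/2$ to this average, w.h.p. There are therefore at least $\frac14\,2^NN^{-b^2/2\rho-\gamma}$ of them. Let $b^2\downarrow\sqrt2$ and $\gamma\downarrow0$. ∎
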